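\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cost}{\mathbf{Cost}}
\newcommand{\KL}{D_{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newenvironment{pf}[1]{\medskip\noindent\textbf{\emph{Proof of #1.}}}{\hfill$\blacksquare$\medskip}

\title{\bf The Minimax Kullback--Leibler Cost of Distributed Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how closely a network of $n$ agents can follow a centralized detector that chooses among $m$ states. The criterion is the cumulative Kullback--Leibler cost of Shahrampour, Rakhlin and Jadbabaie, whose bound grows with the inverse spectral gap and diverges as the states become hard to distinguish. For log-likelihoods bounded by $B\ge 1/2$ and any learning rate $\eta\le n/4$, we prove that on \emph{every} connected graph of diameter $D$ the minimax expected cost over \emph{all} protocols is, up to absolute constants,
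\[
\frac{\eta BD}{n}\log m+D\min\{\eta BD,(\eta BD)^2\}.
\]
The optimal rule extrapolates a delayed sum and sends at most one vector per round in each direction of a link. Its guarantee has a high-probability form and involves neither the horizon nor the separation between states. For random networks we prove the same upper bound, using longer messages, with the flooding time in place of the diameter.
\end{abstract}

\section{Introduction}
Groups of sensors, robots or individuals often have to identify a hypothesis from data that none of them holds in full. In the classical formulation the data are reported to a fusion center \cite{tenney}. In social learning, each agent instead keeps its own belief and revises it by talking to its neighbors \cite{jmst}. For rules that average log-likelihoods, the beliefs concentrate on the true state exponentially fast \cite{sj,lalitha}.

Recent asymptotic work compares the error probability of an agent with that of a centralized detector. Huang and Wang \cite{huang} bound the limiting ratio of the two, and Scala et al.\ \cite{scala} compute it for binary Gaussian problems. Carpentiero et al.\ \cite{carp} find, in terms of graph distances, the smallest limiting ratio that any decentralized strategy can attain. These results fix the likelihoods and let time grow. They do not measure the disagreement that accumulates while the state is still uncertain.

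On the finite-time side, Nedi\'c et al.\ \cite{nou} give concentration bounds for the beliefs. The work closest to ours is that of Shahrampour, Rakhlin and Jadbabaie \cite{srj1,srj2}, who introduced the \emph{decentralization cost}: the sum over time of the KL-divergence between an agent's belief and the centralized belief. Theorem~1 of \cite{srj2} concerns a diffusion rule on a fixed network with spectral gap $\gamma$, run at the learning rate $\eta_0:=\gamma/(16B\log n)$. It bounds the cost, with probability $1-\delta$, by a quantity of order
\begin{equation}\label{old}
\frac{B^2}{\mathcal I^2}\max\Big\{\log\frac m\delta,\frac B{\mathcal I}\Big\}+\frac{B}{\mathcal I}\,\frac{\log n\,\log m}{\gamma}.
\end{equation}
Here $\mathcal I\le 2B$ is the relative entropy, averaged over agents, between the true state and its closest competitor.

In this paper we find the best possible order of this cost on every graph. We give a rule whose cost does not depend on $\mathcal I$, and a matching lower bound for all protocols. At the rate $\eta_0$, with the same benchmark and message size, our rule replaces \eqref{old} by
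\[
\sqrt\gamma\,\Big(\log n+\frac1n\log\frac m\delta\Big).
\]
We show that the diffusion rule cannot reach the optimal order, whatever its weights. We also bound the cost on random networks, for which \cite{srj2} studies only the convergence of beliefs.

Several ingredients come from elsewhere. Delayed summation over a spanning tree is standard in distributed learning \cite{dekel}. Substituting recent data for missing data is the idea of optimistic online learning \cite{rs}, applied to delays in \cite{flasp,hsieh}. Our analysis uses a change of measure in the spirit of Catoni's localization \cite{catoni}, and splits time into residue classes as in \cite{wo}. The lower bounds use the information constraint also considered in \cite{carp}, and place the relevant data at distant nodes as in \cite{scaman}. Our main technical step is Lemma~\ref{step}, which charges the cost of extrapolation to an $O(\eta B/n)$ multiple of the progress of the centralized detector.

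Section~\ref{model} describes the model and the rule. Section~\ref{results} states the results for fixed and switching networks, and Section~\ref{concl} concludes. All proofs are in the Appendix.

\section{The Problem Description and Algorithm}\label{model}
\subsection{Notation}
\begin{center}
\begin{tabular}{|c||l|}\hline
$[n]$ & $\{1,\dots,n\}$\\\hline
$x(k)$ & Coordinate $k$ of the vector $x$\\\hline
$\osc(x)$ & $\max_k x(k)-\min_k x(k)$\\\hline
$\KL(\nu\|\mu)$ & $\sum_k\nu(k)\log(\nu(k)/\mu(k))$, with natural logarithms\\\hline
$g(x)$ & $\min\{x,x^2\}$ for $x\ge0$\\\hline
$X\lesssim Y$ & $X\le cY$ for an absolute constant $c$\\\hline
\end{tabular}
\end{center}

\subsection{Observation Model}
We use the model of \cite{srj2}. There are $n\ge2$ agents and $m\ge2$ states $\theta_1,\dots,\theta_m$, with a uniform prior. The analysis labels the unknown true state $\theta_1$. In round $t\ge1$, agent $i$ observes a signal $s_{i,t}$ with density $\ell_i(\cdot|\theta_1)$ relative to a reference measure on its signal space. Signals are independent across agents and rounds. We write $\psi_{i,t}(k):=\log\ell_i(s_{i,t}|\theta_k)$.
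\begin{description}
\item[A1.] $|\log\ell_i(\cdot|\theta_k)|\le B$ for all $i$ and $k$.
\item[A2.] For each $k\ne1$, some agent has different signal distributions under $\theta_k$ and $\theta_1$.
\end{description}
We take $B\ge1/2$ throughout, which is automatic for mass functions on two or more points. Our upper bounds do not need {\bf A2}. The examples in our lower bounds satisfy it.

\subsection{Network Model}
The undirected graph in round $t$ is $G_t$. It carries a symmetric stochastic matrix $W(t)$ whose off-diagonal entries vanish outside its edges. The pairs $(G_t,W(t))$ are i.i.d.\ and independent of the signals. For convenience we extend this sequence to all integers $t$.
\begin{description}
\item[A3.] The matrix $W:=\Ex[W(t)]$ has spectral gap $\gamma:=1-\sigma_2(W)>0$, where $\sigma_2$ is the second largest singular value.
\end{description}
The network is \emph{fixed} if $(G_t,W(t))=(G,W)$ for all $t$. In that case $D$ is the diameter of $G$.

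In round $t$ of a \emph{protocol}, agent $i$ observes $s_{i,t}$, receives messages that its neighbors in $G_t$ computed from their information in round $t-1$, and outputs a belief $\mu_{i,t}$. A protocol may be randomized, use arbitrarily long messages, and depend on all likelihoods and graphs. It is not told the true state.

Let $A_{ij,t}$ be the least $s\ge0$ for which there are agents $j=j_0,j_1,\dots,j_s=i$ such that, for each $r\in[s]$, $j_{r-1}$ and $j_r$ are equal or adjacent in $G_{t-s+r}$. Under any protocol,
\begin{equation}\label{causal}
\mu_{i,t}\text{ depends on }s_{j,\tau}\text{ only for }\tau\le t-A_{ij,t}.
\end{equation}
The law of $A_{ij,t}$ does not depend on $t$. On a fixed network, $A_{ij,t}$ is the graph distance.

\subsection{Centralized vs.\ Decentralized Detection}
All vectors indexed by a time $t\le0$ are zero. The centralized detector of \cite{srj2} is
\[
\phi_t=\phi_{t-1}+\frac1n\sum_{j=1}^n\psi_{j,t},\qquad \mu_t(k)\propto\exp\{\eta\phi_t(k)\},
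\]
and the diffusion rule analyzed there is
\begin{equation}\label{diff}
\phi_{i,t}=\sum_j[W(t)]_{ij}\phi_{j,t-1}+\psi_{i,t},\qquad\mu_{i,t}(k)\propto\exp\{\eta\phi_{i,t}(k)\}.
\end{equation}
We study the total cost
\[
\Cost_i:=\sum_{t=1}^\infty\KL(\mu_{i,t}\|\mu_t),
\]
which dominates the cost over every finite horizon.

Suppose an agent knows $\phi_s$ for all $s\le t-L$. It can replace the $L$ missing rounds by a second copy of the last $L$ known rounds. This gives the \emph{extrapolation rule with lag $L$},
\begin{equation}\label{rule}
\mu_{i,t}(k)\propto\exp\big\{\eta\big(2\phi_{t-L}(k)-\phi_{t-2L}(k)\big)\big\}.
\end{equation}
For $t\ge2L$, the error in the exponent has mean zero, whichever state is true.

On a fixed network, the lag $L=2D$ can be achieved with short messages. Fix a breadth-first spanning tree with root $o$, and let $h_j\le D$ be the depth of agent $j$. The agents compute
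\begin{align*}
\psi^\uparrow_{j,t}&=\psi_{j,t-D+h_j}+\sum_{c\text{ child of }j}\psi^\uparrow_{c,t-1},\\
\phi^\downarrow_{o,t}&=\phi^\downarrow_{o,t-1}+\tfrac1n\psi^\uparrow_{o,t},\qquad
\phi^\downarrow_{j,t}=\phi^\downarrow_{\mathrm{parent}(j),t-1}\quad(j\neq o).
\end{align*}
By induction, $\psi^\uparrow_{j,t}$ is the sum of $\psi_{l,t-D+h_j}$ over the agents $l$ in the subtree of $j$. Hence $\phi^\downarrow_{j,t}=\phi_{t-D-h_j}$, and every agent knows $\phi_s$ for $s\le t-2D$. Each tree link carries one vector of $\mathbb R^m$ per direction and round, as in \eqref{diff}. Each agent stores $O(D)$ vectors and evaluates only its own likelihood.

\section{Finite-time Analysis}\label{results}
For $L>0$ and $\delta\in(0,1)$, define
\[
R(L):=\frac{\eta BL}{n}\log m+L\,g(\eta BL),\qquad
R_\delta(L):=R(L)+\frac{\eta BL}{n}(1+\eta BL)^2\log\frac2\delta .
\]

\subsection{Fixed Network Topology}
Our main result consists of the next two theorems.

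\begin{theorem}\label{upper}
Let $G$ be connected, assume {\bf A1}, and let $0<\eta\le n/4$. Under the rule \eqref{rule} with $L=2D$, every agent satisfies
\[
\Ex[\Cost_i]\le120\,\frac{\eta BD}{n}\log m+64\,D\,g(\eta BD).
\]
Moreover, $\max_i\Cost_i\lesssim R_\delta(D)$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{lower}
Let $G$ be any connected graph, and let $m\ge2$, $B\ge1/2$ and $\eta>0$. For every protocol there are a model with at most $m$ states satisfying {\bf A1} and {\bf A2}, a choice of the true state, and an agent $i$ such that
\[
\Ex[\Cost_i]\gtrsim R(D).
\]
\end{theorem}

Thus, for $\eta\le n/4$, the minimax expected cost of the worst agent is $\Theta(R(D))$, uniformly in $G$, $m$, $B$ and $\eta$. The graph enters only through its size and diameter, and longer messages can gain only a constant factor. For example, when $\eta=B=1$ and $n\ge4$, the order is $D^2+(D/n)\log m$.

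The two terms have different causes. The term $Dg(\eta BD)$ is paid at the start, before an agent has heard from distant parts of the network. The term with $\log m$ is paid for the fluctuations of the signals in transit. Weak signals prolong learning but also fluctuate less. These effects cancel, which is why $\mathcal I$ is absent.

We next specialize to the learning rate of \cite{srj2}.

\begin{corollary}\label{cor}
On a fixed network satisfying {\bf A3}, assume {\bf A1} and let $\eta=\eta_0$. With probability at least $1-\delta$, the rule of Theorem~\ref{upper} satisfies
\[
\max_i\Cost_i\lesssim\sqrt\gamma\,\Big(\log n+\frac1n\log\frac m\delta\Big).
\]
\end{corollary}

Even when $\mathcal I$ is of order $B$, this improves \eqref{old} by a factor of order at least $\min\{\gamma^{-3/2}\log m,\ n\gamma^{-1/2}\}$. The gain is unbounded as $\mathcal I\to0$. The bound becomes smaller as $\gamma\to0$ because $\eta_0$ slows the benchmark in proportion to $\gamma$, while information crosses the network in $O(\gamma^{-1/2}\log n)$ rounds.

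A sharper analysis of the diffusion rule could not give Theorem~\ref{upper}.

\begin{proposition}\label{sep}
Consider any fixed network satisfying {\bf A3}, any agent $i$, and $0<\eta\le1/B$. There is a model with at most $m$ states satisfying {\bf A1} and {\bf A2} for which the rule \eqref{diff} has $\Ex[\Cost_i]\gtrsim n\eta B\log m$.
\end{proposition}

This coefficient of $\log m$ exceeds the optimal one by a factor of order $n^2/D>n$. The reason is that diffusion gives an agent's newest signal $n$ times its centralized weight.

\subsection{Switching Network Topology}
Put $A_{i,t}:=\max_jA_{ij,t}$. The \emph{flooding time} $\Lambda$ is the least integer such that $\Prob(A_{i,t}\le\Lambda)\ge1/2$ for all $i$. It equals $D$ on a fixed network.

We now let the agents forward all the vectors $\psi_{j,\tau}$ that they hold, labeled by $(j,\tau)$. In round $t$, agent $i$ applies \eqref{rule} with lag $L_{i,t}$, the least power of two that is at least $A_{i,t}$. If $A_{i,t}<t$, the agent reads $A_{i,t}$ from the labels. Otherwise \eqref{rule} is the uniform belief. This protocol uses longer messages, but it needs no tree and no knowledge of the distribution of the graphs.

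\begin{theorem}\label{switch}
Assume {\bf A1} and {\bf A3}, and let $0<\eta\le n/4$. Then $\Lambda\lesssim\gamma^{-1}\log n$, and the following hold.
\begin{enumerate}
\item[(a)] Under the protocol above, each agent $i$ has $\Ex[\Cost_i]\lesssim R(\Lambda)$. With probability at least $1-\delta$, it has $\Cost_i\lesssim R_\delta(\Lambda\log(2/\delta))$.
\item[(b)] For every protocol there are a model with at most $m$ states satisfying {\bf A1} and {\bf A2}, and an agent $i$, such that
\[
\Ex[\Cost_i]\gtrsim\frac{\eta B\Lambda}{n\log n}\log m .
\]
\end{enumerate}
\end{theorem}

The coefficient of $\log m$ is therefore optimal within $O(\log n)$ for every such distribution of graphs. We do not claim that the other term of $R(\Lambda)$ is always optimal. At $\eta=\eta_0$, part (a) gives $\Ex[\Cost_i]\lesssim n^{-1}\log m+\gamma^{-1}\log n$.

\section{Conclusion}\label{concl}
We determined the minimax decentralization cost on every fixed connected graph, up to absolute constants, for learning rates up to $n/4$. The cost is governed by the diameter, and it stays bounded however close the states are. Extrapolating a delayed sum attains it, whereas diffusion does not. On switching networks, the flooding time replaces the diameter in the upper bound. The exact order for switching networks, and for the Bayesian benchmark $\eta=n$, is left for future work.

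\section*{Appendix: Omitted Proofs}
Put $\alpha:=\eta/n$ and $\kappa:=\alpha B$. Define
\[
x_{j,t}(k):=\psi_{j,t}(k)-\psi_{j,t}(1),\qquad
u_t:=\alpha\sum_{\tau\le t}\sum_{j=1}^nx_{j,\tau},\qquad
F(u):=\log\sum_{k=1}^me^{u(k)}.
\]
The vectors $x_{j,t}$ lie in the compact convex set $\mathcal X:=\{x:x(1)=0,\ \osc(x)\le2B\}$, and $\Ex e^{x_{j,t}(k)}=1$. The function $F$ is convex, and $\mu_t=\nabla F(u_t)$. For $\alpha\le1$, Jensen's inequality gives $\Ex e^{\alpha x_{j,t}(k)}\le1$. Together with $u_t(1)=0$, this yields
\begin{equation}\label{pot}
F(u_t)\ge0,\qquad\Ex e^{F(u_t)}\le m .
\end{equation}

For an integer lag $L\ge1$, put $\lambda:=\eta BL$ and $v_t:=2u_{t-L}-u_{t-2L}$. The belief \eqref{rule} is $\nabla F(v_t)$, and its cost in round $t$ is
\begin{equation}\label{breg}
C^L_t:=\KL\big(\nabla F(v_t)\|\nabla F(u_t)\big)=F(u_t)-F(v_t)-\langle\nabla F(v_t),u_t-v_t\rangle .
\end{equation}
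With $\nu=\nabla F(v_t)$ and $w=u_t-v_t$, this equals $\log\sum_k\nu(k)e^{w(k)}-\langle\nu,w\rangle$. It is at most $\osc(w)$, and at most $\osc(w)^2/8$ by Hoeffding's lemma. For any values of the $x_{j,\tau}$ in $\mathcal X$ we have $\osc(w)\le2nL\cdot2\alpha B=4\lambda$. Hence
\begin{equation}\label{crude}
C^L_t\le4g(\lambda)\le4\lambda .
\end{equation}

The upper bounds use the next three lemmas and a known concentration inequality, stated at the end as Lemma~\ref{maurer}. The first is a form of the standard comparison of R\'enyi and KL divergences under a bounded likelihood ratio.

\begin{lemma}\label{scalar}
Let $b\ge0$, $X\ge-b$ and $\Ex e^X\le1$. Then $\Ex X\le0$, and for $\beta\in(0,1]$,
\[
\log\Ex e^{\beta X}\le\beta\,\frac{1-\beta}{1+\beta b}\,\Ex X .
\]
\end{lemma}

\begin{pf}{Lemma \ref{scalar}}
Let $h(x)=e^x-1-x$, so that $0\le\Ex h(X)\le-\Ex X$. For $x\ge0$, the power series gives $h(\beta x)\le\beta^2h(x)$. For $y>0$, the function
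\[
\frac{(1+y)h(-y)}{y^2}=1-\int_0^1re^{-ry}\,dr
\]
is increasing, so $h(-\beta y)\le\beta^2\frac{1+y}{1+\beta y}h(-y)$. Thus $h(\beta x)\le\beta^2\frac{1+b}{1+\beta b}h(x)$ for all $x\ge-b$. It follows that
\[
\log\Ex e^{\beta X}\le\beta\Ex X+\Ex h(\beta X)\le\beta\Big(1-\frac{\beta(1+b)}{1+\beta b}\Big)\Ex X,
\]
which is the claim.
\end{pf}

\begin{lemma}\label{step}
Let $\alpha\le1/4$ and $t\ge2L$. Put $\Delta_t:=F(u_t)-F(u_{t-2L})$ and $\zeta:=1/(12(1+\lambda)^2)$. Let $\Ex'$ denote expectation given the signals up to round $t-2L$. Then
\[
\text{\rm(a)}\quad\Ex'C^L_t\le-30\kappa\,\Ex'\Delta_t,\qquad\qquad
\text{\rm(b)}\quad\Ex'\exp\Big\{\zeta\Big(\frac{C^L_t}{120\kappa}+\Delta_t\Big)\Big\}\le1 .
\]
\end{lemma}

\begin{pf}{Lemma \ref{step}}
Write $C=C^L_t$, $\Delta=\Delta_t$, $z=u_{t-2L}$, $y=u_{t-L}-z$ and $y'=u_t-u_{t-L}$. Under $\Ex'$, the vector $z$ is constant, and $y,y'$ are i.i.d.\ with some mean $\bar y$. We have $u:=u_t=z+y+y'$ and $v:=v_t=z+2y$. Let $\nu=\nabla F(v)$ and $\mu=\nabla F(u)$. Note that $\Delta\ge-4\lambda$ and
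\[
\Ex'e^\Delta=\sum_k\nabla F(z)(k)\,\Ex'e^{y(k)+y'(k)}\le1 .
\]
In particular, $\Ex'\Delta\le0$.

\emph{Part (a).} The vector $u$ is the midpoint of $z+2y$ and $z+2y'$, so $\Ex'F(u)\le\Ex'F(v)$. Also, $y'$ is independent of $\nu$. By \eqref{breg} and convexity, for any $\omega>0$,
\begin{equation}\label{tilt}
\Ex'C\le\Ex'\langle\nu,y-\bar y\rangle\le\frac1\omega\,\Ex'\big[F(v+\omega(y-\bar y))-F(v)\big].
\end{equation}
With $b=2B\ge1$, choose
\[
\omega=\frac1{2(1+3\alpha b)},\qquad\beta=(2+\omega)\alpha,\qquad\rho=\frac{1-\beta}{1+\beta b},\qquad r=\Big(1+\frac\omega2\Big)(1-\rho).
\]
Since $\beta\le3\alpha\le3/4$, we have $\rho\ge\omega/2$, and hence $0\le r\le1$. Furthermore,
\[
1-\rho=\frac{\beta(1+b)}{1+\beta b}\le\frac{3\alpha(1+b)}{1+3\alpha b}=6\alpha\omega(1+b),
\qquad\text{so}\qquad
\frac r\omega\le\frac{15}2\alpha(1+b)\le30\kappa .
\]
For each $X=x_{j,\tau}(k)$, Lemma~\ref{scalar} gives
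\[
\log\Ex e^{2\alpha X+\omega\alpha(X-\Ex X)}\le(\beta\rho-\omega\alpha)\Ex X=2(1-r)\alpha\,\Ex X .
\]
Summing over the independent terms of $y(k)$, we get $\log\Ex'e^{2y(k)+\omega(y(k)-\bar y(k))}\le2(1-r)\bar y(k)$. We now use concavity of the logarithm, convexity of $F$, and $\Ex'v=z+2\bar y$, in this order:
\begin{align*}
\Ex'F(v+\omega(y-\bar y))&\le F(z+2(1-r)\bar y)\\
&\le rF(z)+(1-r)F(z+2\bar y)\le rF(z)+(1-r)\Ex'F(v).
\end{align*}
Substituting in \eqref{tilt} gives
\[
\Ex'C\le\frac r\omega\big(F(z)-\Ex'F(v)\big)\le\frac r\omega\big(F(z)-\Ex'F(u)\big)\le-30\kappa\,\Ex'\Delta .
\]

\emph{Part (b).} We regard $C$ as a function of the $2nL$ independent vectors $x_{j,\tau}\in\mathcal X$ that form $y$ and $y'$. Differentiating \eqref{breg} gives
\[
\nabla_uC=\mu-\nu,\qquad\nabla_vC(k)=\nu(k)\Big(\log\frac{\nu(k)}{\mu(k)}-C\Big).
\]
Both gradients have coordinate sum zero. Any vector $\xi$ with this property satisfies $|\langle\xi,w\rangle|\le\osc(w)\sum_k(-\xi(k))_+$. For $\nabla_uC$, the last sum is $\|\mu-\nu\|_{\rm TV}$. For $\nabla_vC$, it is at most
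\[
C+\sum_k\nu(k)\Big(\log\frac{\mu(k)}{\nu(k)}\Big)_+\le C+\|\mu-\nu\|_{\rm TV}.
\]
Move one $x_{j,\tau}$ along a segment in $\mathcal X$, parametrized by $s\in[0,1]$. The derivatives of $u$ and $v$ have oscillation at most $4\kappa$ and $8\kappa$, respectively. Pinsker's inequality and \eqref{crude} give
\[
\Big|\frac{dC}{ds}\Big|\le\kappa\big(12\sqrt{C/2}+8C\big)\le\kappa(9+16\sqrt\lambda)\sqrt C\le M\sqrt C,\qquad M^2:=337\kappa^2(1+\lambda).
\]
So changing one vector changes $\sqrt C$ by at most $M/2$, and lowers $C$ by at most $M\sqrt C$. As $\kappa nL=\lambda$, Lemma~\ref{maurer} applies with $a=2nLM^2=674\kappa\lambda(1+\lambda)$. We have $\zeta/(60\kappa)\le1/a$, so that lemma and part (a) yield
\[
\log\Ex'e^{\zeta C/(60\kappa)}\le\frac{\zeta}{30\kappa}\Ex'C\le-\zeta\,\Ex'\Delta .
\]
Next apply Lemma~\ref{scalar} to $\Delta$, with $b=4\lambda$ and $\beta=2\zeta$. Both $\beta$ and $\beta b$ are at most $1/6$, so $(1-\beta)/(1+\beta b)\ge1/2$. Therefore $\log\Ex'e^{2\zeta\Delta}\le\zeta\,\Ex'\Delta$. The Cauchy--Schwarz inequality combines the two estimates into (b).
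\end{pf}

\begin{lemma}\label{total}
Let $\alpha\le1/4$ and $Z_L:=\sum_{t\ge1}C^L_t$. Then
\[
\Ex Z_L\le8Lg(\lambda)+\frac{60\lambda}n\log m,
\]
and, with probability at least $1-\delta$,
\[
Z_L\le8Lg(\lambda)+\frac{240\lambda}n\Big(\log m+12(1+\lambda)^2\log\frac1\delta\Big).
\]
\end{lemma}

\begin{pf}{Lemma \ref{total}}
By \eqref{crude}, the rounds $t<2L$ contribute at most $8Lg(\lambda)$. Split the other rounds into the sums $Y_s:=\sum_{l\ge1}C^L_{s+2Ll}$, for $0\le s<2L$. Along each such progression the increments $\Delta_t$ telescope. By \eqref{pot}, their partial sums are at least $-F(u_s)$.

Sum Lemma~\ref{step}(a), and iterate Lemma~\ref{step}(b), along finitely many terms of the progression. Monotone convergence, Jensen's inequality and \eqref{pot} then give
\[
\Ex Y_s\le30\kappa\,\Ex F(u_s)\le30\kappa\log m,\qquad
\Ex e^{\zeta Y_s/(120\kappa)}\le\Ex e^{\zeta F(u_s)}\le m^\zeta .
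\]
The first claim follows, since $\kappa L=\lambda/n$. Averaging over $s$ and using convexity of the exponential, we also obtain
\[
\Ex\exp\Big\{\frac{\zeta}{240\kappa L}\sum_{s=0}^{2L-1}Y_s\Big\}\le m^\zeta .
\]
Markov's inequality gives the second claim.
\end{pf}

\begin{pf}{Theorem \ref{upper}}
Every agent has $\Cost_i=Z_{2D}$. Apply Lemma~\ref{total} and $g(2x)\le4g(x)$.
\end{pf}

\begin{pf}{Theorem \ref{lower}}
We give one model for each term of $R(D)$. This suffices because the larger term is at least $R(D)/2$.

Let $\pi_U$ be the distribution on $\{\pm1\}$ with log-odds $U$. Put $f(U):=\log\cosh(U/2)$ and
\[
\mathcal D(U,V):=\KL(\pi_V\|\pi_U)=f(U)-f(V)-f'(V)(U-V).
\]
For any distribution $\nu$ on $\{\pm1\}$, the function $U\mapsto\KL(\nu\|\pi_U)-f(U)$ is affine. Hence, if $\nu$ is measurable with respect to a $\sigma$-field $\mathcal G$ and $\bar U=\Ex[U|\mathcal G]$, then
\begin{equation}\label{pyth}
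\Ex[\KL(\nu\|\pi_U)\,|\,\mathcal G]=\KL(\nu\|\pi_{\bar U})+\Ex[\mathcal D(U,\bar U)\,|\,\mathcal G].
\end{equation}
Set $q:=e^B/(1+e^B)$. Both $2q$ and $2(1-q)$ lie in $[e^{-B},e^B]$, and $2q-1=\tanh(B/2)\ge1/5$. Agents whose signals are not specified below observe a constant.

\emph{The term $Dg(\eta BD)$.} Let $r=\lceil D/2\rceil$ and take two agents at distance $D$. Every agent is at distance at least $r$ from one of them. So one of the two, say $i$, has a set $J$ of at least $n/2$ agents at distance at least $r$.

Let the states be $\pm1$. Each agent in $J$ observes a sign that equals the state with probability $q$. Relative to the uniform distribution, the densities are $2q$ and $2(1-q)$, so {\bf A1} and {\bf A2} hold. Under state $\pm1$, the centralized log-odds have mean $\pm M_t$, where
\[
M_t=\kappa t|J|(2q-1)\ge\eta Bt/10 .
\]
For $t\le r$, \eqref{causal} shows that $\nu=\mu_{i,t}$ is independent of the signals and has the same law under both states. By \eqref{pyth}, its expected cost, averaged over the two states, is at least
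\[
\tfrac12\Ex\big[\KL(\nu\|\pi_{M_t})+\KL(\nu\|\pi_{-M_t})\big]=\Ex\KL(\nu\|\pi_0)+f(M_t)\ge f(M_t).
\]
Now $f(x)\gtrsim g(x)$ for $x\ge0$. Summing over $r/2\le t\le r$ gives $\Ex[\Cost_i]\gtrsim Dg(\eta BD)$ under at least one state.

\emph{The term with $\log m$.} For later use, we allow a switching network here. Fix agents $i\ne j$ with $\Ex A_{ij,1}<\infty$. Let $d=\lfloor\log_2m\rfloor$, let the state space be $\{\pm1\}^d$, and let $0<p<1/d$.

With probability $1-pd$, agent $j$ observes a blank. Otherwise it observes a \emph{report} $(h,\sigma)$, where $h$ is uniform on $[d]$ and the sign $\sigma$ equals coordinate $h$ of the state with probability $q$. Give the blank reference mass $1-pd$ and each report reference mass $p/2$. The densities are then $1$, $2q$ and $2(1-q)$, so {\bf A1} and {\bf A2} hold. Let the true state be $(1,\dots,1)$.

The centralized belief is a product over the $d$ coordinates. So $\KL(\mu_{i,t}\|\mu_t)$ is at least the sum of the divergences between the marginals. Fix a coordinate, and let $S_t$ be the sum of the signs reported for it up to round $t$. Its centralized marginal is $\pi_{\kappa S_t}$. The walk $S_t$ starts at zero, moves by $\pm1$ with probability $p$ in each round, and has positive drift. It therefore visits each integer $l\ge0$, and the first visit lasts $1/p$ rounds on average. Thus
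\begin{equation}\label{green}
\sum_{s\ge0}\Prob(S_s=l)\ge1/p .
\end{equation}

Condition on the graphs, and suppose that $A_{ij,t}=a\le t$. Let $\mathcal G$ be generated by the protocol's randomness and the signals up to round $t-a$. By \eqref{causal}, we may apply \eqref{pyth} with $U=\kappa S_t$ and $\bar U=\kappa S_{t-a}+\kappa ap(2q-1)$. With probability $apq(1-p)^{a-1}$, the last $a$ rounds contain exactly one report on this coordinate and its sign is $+1$. Keep only this event, sum over $t\ge a$ using \eqref{green}, and sum over the coordinates. This gives, for every protocol,
\[
\Ex[\Cost_i]\ge d\sum_{a\ge1}\Prob(A_{ij,1}=a)\,aq(1-p)^{a-1}\sum_{l\ge0}\mathcal D\big(\kappa(l+1),\,\kappa l+\kappa ap(2q-1)\big).
\]
By Fatou's lemma, the lower limit of the right side as $p\to0$ is at least $dq\,\Ex[A_{ij,1}]\sum_{l\ge0}\mathcal D(\kappa(l+1),\kappa l)$. The function $f''(x)=1/(4\cosh^2(x/2))$ decreases on $[0,\infty)$. Chebyshev's integral inequality therefore gives
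\[
\sum_{l\ge0}\mathcal D(\kappa(l+1),\kappa l)=\sum_{l\ge0}\int_{\kappa l}^{\kappa(l+1)}f''(x)\big(\kappa(l+1)-x\big)\,dx\ge\frac\kappa2\int_0^\infty f''(x)\,dx=\frac\kappa4 .
\]
Since $q\ge1/2$ and $d\ge\frac12\log_2m$, for small enough $p$ we have
\begin{equation}\label{age}
\Ex[\Cost_i]\ge\frac{\eta B}{12n}\,\Ex[A_{ij,1}]\,\log m .
\end{equation}
On a fixed network, choose $i$ and $j$ at distance $D$.
\end{pf}

\begin{pf}{Corollary \ref{cor}}
We first show that $D\le4\gamma^{-1/2}\log n$, by the polynomial argument of \cite{cfm}. Let $\sigma=\sigma_2(W)$. If $\sigma=0$, then $D=1$. Otherwise let $P(x)=T_k(x/\sigma)/T_k(1/\sigma)$, where $T_k$ is the Chebyshev polynomial of degree $k=\lfloor\gamma^{-1/2}\log(2n)\rfloor+1$. We have
\[
T_k(1/\sigma)=\cosh\big(k\operatorname{artanh}\sqrt{1-\sigma^2}\big)\ge\tfrac12e^{k\sqrt\gamma}>n .
\]
Thus $P(1)=1$ and $|P|<1/n$ on $[-\sigma,\sigma]$. Every entry of $P(W)$ then differs from $1/n$ by less than $1/n$, and so is positive. Hence $D\le k\le4\gamma^{-1/2}\log n$.

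It follows that $\eta_0BD\le\sqrt\gamma/4$ and $Dg(\eta_0BD)\le\frac14\sqrt\gamma\log n$. Since $\eta_0\le1/(8\log2)\le n/4$, Theorem~\ref{upper} gives the result.
\end{pf}

\begin{pf}{Proposition \ref{sep}}
Use the second model in the proof of Theorem~\ref{lower}, but give the reports to agent $i$ itself. Under \eqref{diff}, its belief is a product over coordinates. For a given coordinate, its log-odds are
\[
V_t=n\kappa\sum_{\tau=1}^t[W^{t-\tau}]_{ii}(S_\tau-S_{\tau-1}).
\]
For $l\ge0$, let $t_l$ be the first round in which $S_t=l+1$. The law of the sequence of reported signs does not depend on $p$. As $p\to0$, the gaps between reports tend to infinity in probability, and $[W^s]_{ii}\to1/n$ as $s\to\infty$. The report at $t_l$ contributes $n\kappa$ to $V_{t_l}$, and the earlier signs sum to $l$. Hence $V_{t_l}\to\kappa(l+n)$ in probability. By Fatou's lemma,
\[
\liminf_{p\to0}\Ex[\Cost_i]\ge d\sum_{l=0}^{\lfloor1/\kappa\rfloor-1}\mathcal D\big(\kappa(l+1),\kappa(l+n)\big).
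\]
Since $n\kappa=\eta B\le1$, all arguments lie in $[0,2]$. Each term is therefore at least $\frac12f''(2)\kappa^2(n-1)^2$, and there are at least $1/(2\kappa)$ terms. The right side is $\gtrsim dn^2\kappa\gtrsim n\eta B\log m$.
\end{pf}

\begin{pf}{Theorem \ref{switch}}
Let $P_t=(I+W(t))/2$. Its eigenvalues lie in $[0,1]$. So, for every $x$ with coordinate sum zero,
\[
\Ex\|P_tx\|_2^2\le x^\top\Ex[P_t]x\le(1-\gamma/2)\|x\|_2^2 .
\]
By independence, column $i$ of $P_{t-s+1}\cdots P_t$ has expected squared distance at most $(1-\gamma/2)^s$ from the uniform vector. If $A_{i,t}>s$, this column has a zero entry. Hence $\Prob(A_{i,t}>s)\le n^2(1-\gamma/2)^s$, which gives $\Lambda\lesssim\gamma^{-1}\log n$.

\emph{Part (a).} Disjoint blocks of $\Lambda$ rounds are independent, and information can wait at a node. Therefore
\begin{equation}\label{tail}
\Prob(A_{i,t}>s\Lambda)\le2^{-s},\qquad s=0,1,2,\dots
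\end{equation}
For $c\ge1$ we have $cR(L)\le R(cL)\le c^3R(L)$, and the same holds for $R_\delta$. As $L_{i,t}\le2A_{i,t}$, \eqref{tail} implies $\Ex[R(L_{i,1})^2]\lesssim R(\Lambda)^2$. Now write
\[
\Cost_i=\sum_{l\ge0}\sum_{t\ge1}\mathbf 1\{L_{i,t}=2^l\}\,C_t^{2^l}.
\]
The indicators are independent of the signals, and their means do not depend on $t$. By Lemma~\ref{total},
\[
\Ex[\Cost_i]=\sum_{l\ge0}\Prob(L_{i,1}=2^l)\,\Ex Z_{2^l}\lesssim\Ex R(L_{i,1})\lesssim R(\Lambda).
\]

Let $2^Q$ be the least power of two that is at least $\Lambda\lceil2\log_2(2/\delta)\rceil$. By \eqref{tail}, $\Prob(L_{i,1}>2^Q)\le\delta^2/4$. By the Cauchy--Schwarz inequality, the terms with $l>Q$ have total expectation
\[
\lesssim\Ex\big[R(L_{i,1})\mathbf 1\{L_{i,1}>2^Q\}\big]\lesssim\delta R(\Lambda).
\]
Markov's inequality shows that their sum is $\lesssim R(\Lambda)$ with probability at least $1-\delta/2$.

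For $l\le Q$, apply Lemma~\ref{total} with failure probability $\delta_l=\delta2^{l-Q-2}$. With probability at least $1-\delta/2$, the remaining terms sum to at most
\[
\sum_{l=0}^QZ_{2^l}\lesssim\sum_{l=0}^QR_{\delta_l}(2^l)\le\sum_{l=0}^Q2^{l-Q}(Q-l+3)R_\delta(2^Q)\lesssim R_\delta\big(\Lambda\log(2/\delta)\big).
\]
A union bound proves (a).

\emph{Part (b).} Let $H=\max_{i,j}\Ex A_{ij,1}$. It is at least one, and finite by \eqref{tail}. Markov's inequality and independence of blocks give $\Prob(A_{ij,1}>s\lceil2H\rceil)\le2^{-s}$. A union bound over $j$ gives $\Lambda\le\lceil2H\rceil\lceil\log_2(2n)\rceil\lesssim H\log n$. Now apply \eqref{age} to a pair attaining $H$.
\end{pf}

\begin{lemma}[Self-bounding inequality \cite{maurer,blm}]\label{maurer}
Let $Y\ge0$ be a bounded measurable function of independent variables $X_1,\dots,X_N$. For each $l$, let $Y_l\le Y$ be a measurable function of the variables other than $X_l$, for instance the infimum of a continuous $Y$ over a compact range of $X_l$. If $\sum_l(Y-Y_l)^2\le aY$, then
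\[
\log\Ex e^{sY}\le\frac{s\,\Ex Y}{1-as/2}\qquad\text{for }0\le s<2/a .
\]
In particular, $\log\Ex e^{sY}\le2s\,\Ex Y$ for $0\le s\le1/a$.
\end{lemma}

\end{document}
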